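\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{\intercal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathrm F}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\mX}{\bm X}
\newcommand{\mY}{\bm Y}
\newcommand{\mx}{\bm x}
\newcommand{\ma}{\bm a}
\newcommand{\mb}{\bm b}
\newcommand{\mA}{\bm A}
\newcommand{\hR}{\widehat{\mathbf R}_n}
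\allowdisplaybreaks

\begin{document}

\title{\LARGE Large consistent rank correlation matrices under dependence:\\ an effective sample size of order $n^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $p\times p$ matrices of consistent rank correlations, computed from $n$ independent observations of a vector whose components are continuous and dependent. For Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and Bergsma--Dassios--Yanagimoto's $\tau^*$, we locate the threshold for consistency in relative spectral norm, up to logarithms, with no assumption on the dependence. If $r$ is the effective rank of the population matrix, the expected relative error vanishes when $r=o(n^2/\log^2n)$, and only when $r=o(n^2)$. In the former range the unregularized matrix is minimax optimal over spectral norm balls, up to a factor $\sqrt{\log n}$. We also prove an exact counterpart for every symmetric, consistent, rank-based U-statistic. If $p\to\infty$, $p=O(n^2)$, and the average pairwise dependence is $o(1/n)$, then the spectral distribution is asymptotically that of a sum over $n(n-1)/2$ \emph{independent} pairs of observations. For the three classical coefficients, and every Gaussian copula for which the population matrix has bounded norm, this gives an equation of Marchenko--Pastur type when $p\asymp n^2$. The semicircle law of Dong, Han, and Yao (2026) concerns independent components and $p\asymp n$.
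\end{abstract}

\section{Introduction}

Let $\mX_i=(X_{i,1},\ldots,X_{i,p})^\tp$, $i\in[n]:=\{1,\ldots,n\}$, be independent copies of a random vector $\mX\in\R^p$, with $n\ge12$ and $p\geq2$. Our only standing assumption is that
\begin{equation}\label{eq:cont}
\text{every component of $\mX$ has a continuous distribution function.}
\end{equation}
The components may depend on one another in any way. Both $p$ and the law of $\mX$ may vary with $n$. We write $M:=n(n-1)/2$.

\subsection{Consistent rank correlations}

Let $h:(\R^2)^m\to\R$ be symmetric in its $m$ arguments and depend on them only through their coordinatewise ranks. For a bivariate law $P$, put $\theta(P):=\int h\,dP^{\otimes m}$. The kernel is \emph{consistent} if, among absolutely continuous $P$, the equality $\theta(P)=0$ characterizes independence. The associated matrix $\hR$ has unit diagonal and off-diagonal entries
\[
\widehat R_{jk}=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h\big((X_{i_1,j},X_{i_1,k}),\ldots,(X_{i_m,j},X_{i_m,k})\big).
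\]
Its population version is $\f R:=\E\hR$.

We call the coefficients $D$ \citep{H48}, $R$ \citep{BKR} and $\tau^*$ \citep{Yan,BD} \emph{classical}. To write them in matrix form, let $\ma(\mx_1,\ldots,\mx_4;\bm u)\in\R^p$ have coordinates
\[
\{\ind(x_{1,j}\le u_j)-\ind(x_{2,j}\le u_j)\}\{\ind(x_{3,j}\le u_j)-\ind(x_{4,j}\le u_j)\},\qquad j\in[p].
\]
With $\mX_I=(\mX_{i_1},\ldots,\mX_{i_4})$, and ``$\ave$'' denoting the average over distinct indices,
\begin{equation}\label{eq:classical}
\begin{gathered}
\hR^D=\tfrac{15}2\ave\,\ma(\mX_I;\mX_{i_5})\ma(\mX_I;\mX_{i_5})^\tp,\qquad
\hR^R=\tfrac{45}2\ave\,\ma(\mX_I;\mX_{i_5})\ma(\mX_I;\mX_{i_6})^\tp,\\
\hR^{\tau^*}=\tfrac35\hR^D+\tfrac25\hR^R .
\end{gathered}
\end{equation}
The last identity is Equation (6.1) of \citet{DHS}; see also \citet[Remark 1]{SDH}. The constants make the diagonal entries in \eqref{eq:classical} equal to one almost surely.

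\subsection{Motivation}

The spectral theory of $\hR$ was started by \citet{DHY26}, following their work on Chatterjee's coefficient \citep{DHY25}. They proved a semicircle law for $\sqrt n(\hR-\f I)$ when the components are mutually independent and $p\asymp n$. Sums and maxima of the entries had been studied by \citet{LD}, \citet{DHS} and \citet{BDH}. However, one computes $\hR$ in order to learn about dependence, for example to cluster variables or to extract principal components. It is therefore important to know when its eigenvalues and eigenvectors estimate those of $\f R$, and what its spectrum looks like when they do not.

For the familiar matrices the answer is governed by $r/n$, where $r$ is the ratio of the trace to the spectral norm. This is the theorem of \citet{KL} for Gaussian covariance matrices. \citet{HL} and \citet{WZ} gave corresponding upper bounds for Kendall's tau, and that matrix is inconsistent at $p\asymp n$ even under independence \citep{BLR}.

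The proof of \citet{DHY26} suggests that consistent rank correlations behave differently. It approximates $\hR$, off the diagonal, by the Gram matrix of $p$ vectors in $\R^M$, with one coordinate for each pair of observations. This suggests that the pairs might act as a sample of size $M$. Under independence the $p$ vectors are independent, and the proof relies on that. So do the known results on kernel and tensor matrices in polynomial regimes \citep{BVZ,LY,PWZ,BZ26}. Under dependence, the $M\times p$ array has neither independent rows nor independent columns, and the entries of $\hR$ are no longer degenerate U-statistics. We show that the effective sample size is nevertheless of order $n^2$.

\subsection{Our results}

Write $\|\cdot\|$ for the spectral norm and $F^{\f W}$ for the empirical spectral distribution (ESD) of a symmetric matrix $\f W$. Let $\mathrm{MP}(y,\nu)$ be the Marchenko--Pastur law with ratio $y$ and population spectrum $\nu$ \citep{Sil}. Its Stieltjes transform solves
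\[
s(z)=\int\frac{\nu(d\lambda)}{\lambda\{1-y-yzs(z)\}-z}.
\]
The theorems of Section~\ref{sec:main} have the following consequence.

\begin{cor}\label{cor}
Assume \eqref{eq:cont}, $p\to\infty$ and $\|\f R\|=O(1)$.
\begin{enumerate}[label=(\roman*)]
\item For each classical coefficient, $\E\|\hR-\f R\|\to0$ if $p=o(n^2/\log^2n)$, and only if $p=o(n^2)$. When $p\asymp n$, the expected error is $O(n^{-1/4}\sqrt{\log n})$.
\item For the coefficient $R$, suppose that $\mX$ has a Gaussian copula, that $2p/n^2\to y\in(0,\infty)$, and that $F^{\f R}\Rightarrow\nu$. Then $F^{\hR}\Rightarrow\mathrm{MP}(y,\nu)$ in probability.
\end{enumerate}
\end{cor}

Part (i) needs no model and no tuning parameter, and no estimator improves the exponent $1/4$ uniformly over $\{\|\f R\|\le2\}$. Part (ii) is one instance of Theorem~\ref{thm:pairs}, which replaces the overlapping pairs of observations by independent ones without any model for the copula.

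These results do not conflict with the impossibility of estimating a Pearson correlation matrix when $p\gg n$. The entries of $\f R$ are quadratic in weak dependence, so the target is different. That an entrywise function which is flat at the origin suppresses noise is known from covariance thresholding \citep{BL,STC}. Here the flatness is forced by consistency itself; see Proposition~\ref{prop:cons}.

\section{Main results}\label{sec:main}

We begin with the classical coefficients. Define
\[
r:=\frac p{\|\f R\|},\qquad
\omega:=\sup\Big\{\var\Big(\sum_jf_j(X_{1,j})\Big):\sum_j\var f_j(X_{1,j})\le1\Big\},\qquad
\Lambda:=\min\big\{\omega,\sqrt{p\|\f R\|}\big\}.
\]

\begin{thm}\label{thm:norm}
There are absolute constants $c,C>0$ with the following property. For each classical coefficient and every law satisfying \eqref{eq:cont},
\begin{equation}\label{eq:up1}
\E\|\hR-\f R\|\le C\big(\sqrt{\|\f R\|\delta}+\delta\big),\qquad \delta:=\frac{\Lambda\log n}n+\frac{p\log^2n}{n^2}.
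\end{equation}
In particular,
\begin{equation}\label{eq:up2}
\frac{\E\|\hR-\f R\|}{\|\f R\|}\le C\Big\{\Big(\frac{r\log^2n}{n^2}\Big)^{1/4}+\frac{r\log^2n}{n^2}\Big\}.
\end{equation}
Conversely, whenever $r\ge C$,
\begin{equation}\label{eq:low}
\frac{\E\|\hR-\f R\|}{\|\f R\|}\ge c\,\frac r{n^2}.
\end{equation}
\end{thm}

\begin{remark}
By the Davis--Kahan theorem, a leading eigenspace of $\f R$ with eigengap of order $\|\f R\|$ is consistently estimated as soon as $r\log^2n=o(n^2)$. Under pairwise independence $\omega=1$, and for $p\asymp n$ the bound \eqref{eq:up1} becomes $O(n^{-1/2}\log n)$. Up to the logarithm, this is the scale of the semicircle law.
\end{remark}

The fourth root in \eqref{eq:up2} cannot be improved.

\begin{thm}\label{thm:minimax}
Fix a classical coefficient. For $2\le K\le p$, let $\mathcal P_K$ be the set of laws satisfying \eqref{eq:cont} and $\|\f R\|\le K$. With an absolute constant $c>0$, and the infimum taken over all estimators,
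\[
\inf_{\widetilde{\f R}}\sup_{\mathcal P_K}\E\|\widetilde{\f R}-\f R\|\ge cK\min\Big\{1,\Big(\frac p{Kn^2}\Big)^{1/4}\Big\}.
\]
If $p\log^2n\le Kn^2$, then $\hR$ attains this bound up to a factor $O(\sqrt{\log n})$.
\end{thm}

We next describe the whole spectrum, for general kernels.

\begin{assumption}\label{ass}
The kernel $h$ is fixed, symmetric, rank-based and consistent. It is unchanged when the two coordinates of all its arguments are interchanged.
\end{assumption}

The second sentence only makes $\hR$ symmetric. The classical kernels satisfy Assumption~\ref{ass} \citep[Proposition 3]{SDH}. We do not require the factorization in \citet[Assumption 2.1]{DHY26}.

By rank invariance, we take the margins of $\mX$ to be uniform on $[0,1]$ from now on. Let $\Pi$ be the uniform law on $[0,1]^2$, and let $h_\ell(\cdot\,;P)$ be $h$ with its last $m-\ell$ arguments integrated against $P$. Put
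\[
w:=\binom m2h_2(\cdot\,;\Pi),\qquad \psi_k(x):=\sqrt2\cos(\pi kx).
\]

\begin{proposition}\label{prop:cons}
Under Assumption~\ref{ass}, after replacing $h$ by $-h$ if necessary, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $P$ with continuous margins, $0\le\var_P h_1(\cdot\,;P)\le C_h\,\theta(P)$, where $C_h>0$ depends only on $h$.
\item In $L^2(\Pi\otimes\Pi)$, the function $w((x,y),(x',y'))$ lies in the closed span of the products $\psi_a(x)\psi_b(y)\psi_{a'}(x')\psi_{b'}(y')$ with $a,b,a',b'\ge1$.
\end{enumerate}
\end{proposition}

We fix this sign of $h$. Let $C_{jk}$ be the copula of $(X_{1,j},X_{1,k})$, and set
\[
\Delta_{jk}(u,v):=C_{jk}(u,v)-uv,\qquad B_{jk}:=90\int\Delta_{jk}^2\,d\Pi,\qquad \beta:=\ave_{j\ne k}\,(R_{jk}+B_{jk}).
\]
Thus $\f B=[B_{jk}]$ is the population matrix of the coefficient $R$, and $\beta$ measures the average pairwise dependence. For $\mx,\mx'\in[0,1]^p$, let $\f w(\mx,\mx')$ be the matrix with entries $w((x_j,x_k),(x_j',x_k'))$. Take $2M$ further independent copies $\mY_e,\mY_e'$, $e\in[M]$, of $\mX$, and define the \emph{independent-pairs matrix}
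\[
\f R_n^*:=\f R+\frac1M\sum_{e=1}^M\big\{\f w(\mY_e,\mY'_e)-\E\f w(\mY_e,\mY'_e)\big\}.
\]
Write $s_{\f W}(z):=p^{-1}\tr(\f W-z\f I)^{-1}$ and $\alpha:=\sqrt{M/p}$.

\begin{thm}\label{thm:pairs}
Assume \eqref{eq:cont} and Assumption~\ref{ass}. Let $p\to\infty$, $p=O(n^2)$ and $n\beta\to0$. Then, for every sequence of deterministic real symmetric matrices $\f T$ and every $z$ with $\Im z>0$,
\[
\E\big|s_{\f T+\alpha(\hR-\f R)}(z)-s_{\f T+\alpha(\f R^*_n-\f R)}(z)\big|^2\to0.
\]
\end{thm}

The choice $\f T=0$ describes the estimation error on its natural scale. The choice $\f T=\alpha\f R$ describes $\hR$ itself when $p\asymp n^2$. The hypothesis involves bivariate margins only, so dependence of higher order is unrestricted.

For the classical coefficients, $\f R_n^*$ is a shifted sample covariance matrix. Put
\begin{gather*}
g(x,x'):=\sqrt{90}\,\Big\{\frac13+\frac{x^2+x'^2}2-\max(x,x')\Big\},\\
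\mA_e:=\big(g(Y_{e,j},Y'_{e,j})\big)_{j\in[p]},\qquad \f S:=\frac1M\sum_{e=1}^M\mA_e\mA_e^\tp .
\end{gather*}

\begin{proposition}\label{prop:classical}
Let $\kappa=1/3,\,1,\,3/5$ for $D,\,R,\,\tau^*$, respectively. Then $\E\f S=\f B$, $\f R\succeq\kappa\f B\succeq0$, and
\[
\f R_n^*=\f R-\kappa\f B+\kappa\f S\qquad\text{almost surely}.
\]
\end{proposition}

\begin{remark}
For a classical coefficient it follows that $\beta\le4\|\f R\|/(p-1)$. Hence $n\beta\to0$ is automatic when $r/n\to\infty$. It is a real restriction when $p\asymp n$. Under mutual independence, $\beta=0$ and the coordinates of $\mA_e$ are i.i.d., bounded and standardized. Theorem~\ref{thm:pairs} and \citet{BY} then give the semicircle law of radius $2\kappa$ for $\alpha(\hR-\f I)$ whenever $p\to\infty$ and $p=o(n^2)$. For $p\asymp n$ this is Corollary 1.1 of \citet{DHY26}, with convergence in probability in place of almost sure convergence.
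\end{remark}

\begin{thm}\label{thm:mp}
Fix a classical coefficient. Assume \eqref{eq:cont}, $p/M\to y\in(0,\infty)$ and $\|\f R\|=O(1)$. Assume also that $\mX$ has a Gaussian copula or, more generally, that
\begin{equation}\label{eq:Q}
\sup_{\|\f Q\|\le1}\var(\mA_1^\tp\f Q\mA_1)=o(p^2).
\end{equation}
For $t>0$ and $x\ge0$, put $\mathcal G_t(x):=\big(\f R-\frac{\kappa x}{1+x}\f B+t\f I\big)^{-1}$. The equation
\[
x=\frac\kappa M\tr\f B\mathcal G_t(x)
\]
has a unique solution $x_n(t)\ge0$. If $p^{-1}\tr\mathcal G_t(x_n(t))$ converges for every $t>0$, then $F^{\hR}\Rightarrow\mu$ in probability, where $\mu$ is the law on $[0,\infty)$ for which $\int(\lambda+t)^{-1}\mu(d\lambda)$ is that limit. For the coefficient $R$ it suffices that $F^{\f R}\Rightarrow\nu$, and then $\mu=\mathrm{MP}(y,\nu)$.
\end{thm}

Corollary~\ref{cor} follows from Theorems~\ref{thm:norm} and~\ref{thm:mp}. Our last result shows that \eqref{eq:Q} cannot be dropped, and that the logarithms in \eqref{eq:up2} cannot be replaced by constants. We do not determine their optimal power.

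\begin{proposition}\label{prop:example}
Fix a classical coefficient and $y>0$. Along some sequence with $n\to\infty$ and $p/M\to y$, there are laws with pairwise independent continuous components, so that $\f R=\f I$, for which every subsequential limit of $F^{\hR}$ has unbounded support. Moreover, $\|\hR\|\to\infty$ in probability for such laws along some sequence with $p=o(n^2)$.
\end{proposition}

\section{Proof of main results}

We write $\|\cdot\|_\F$ and $\|\cdot\|_{S_1}$ for the Frobenius and nuclear norms, and $\lesssim$ for an inequality up to a constant free of $n$, $p$ and the law of $\mX$. For a scalar or matrix function with $f(\mx,\mx')=f(\mx',\mx)$, put
\[
f_1(\mx):=\E f(\mx,\mX),\qquad f_0:=\E f_1(\mX),\qquad f^\circ(\mx,\mx'):=f(\mx,\mx')-f_1(\mx)-f_1(\mx')+f_0 .
\]
The map $f\mapsto f^\circ$ is an orthogonal projection in $L^2$.

\subsection{A proof outline}

Each summand in \eqref{eq:classical} is a rank-one matrix whose norm can be of order $p$. The usual reduction of a U-statistic to $n/m$ independent terms therefore gives a bound in terms of $p/n$. The gain comes from the following fact. If one observation is frozen and the others are integrated out, then the $(j,k)$ entry of the summand is $O(R_{jk}^{1/2})$, uniformly in the frozen value. The resulting matrix has norm $O(\sqrt{p\|\f R\|})$. A norm of order $p$ thus requires two frozen observations, and is divided by $n^2$. Two nested applications of the argument of \citet{Rud} turn this into \eqref{eq:up1}. General inequalities for matrix U-statistics of order two are given by \citet{MW}; we argue directly, since our kernels have higher order and we want no dependence on $\log p$.

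For Theorem~\ref{thm:pairs} we follow \citet{DHY26} in passing to the second Hoeffding projection and truncating its expansion. Their next step removes one variable at a time, which requires independence. We instead replace one pair of observations at a time by an independent pair, using Lindeberg's method for resolvents \citep{Cha}. The resulting Proposition~\ref{prop:swap} is a spectral analogue of the central limit theorem of \citet{dJ}.

\subsection{Technical preparation: Matrix-valued U-statistics}

\begin{lem}\label{lem:copula}
\begin{enumerate}[label=(\roman*)]
\item If one argument of a rank-based kernel is integrated against a copula $C$ instead of $C'$, the result changes by $O(\|C-C'\|_\infty)$, uniformly in the other arguments.
\item $\|\Delta_{jk}\|_\infty^4\le B_{jk}$.
\item For $f\in C^1[0,1]$, $|\operatorname{Cov}(f(X_{1,j}),f(X_{1,k}))|\le\|f'\|_\infty^2B_{jk}^{1/2}$.
\end{enumerate}
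\end{lem}

Write $\ma=\ma(\mX_1,\ldots,\mX_4;\mX_5)$ and $\bar\ma=\E[\ma\mid\mX_1,\ldots,\mX_4]$.

\begin{lem}\label{lem:cond}
For the coefficient $D$, $\|\E[\ma\ma^\tp\mid\mX_t]\|\lesssim\Lambda$ for all $t\in[5]$. For the coefficient $R$, $\|\E[\bar\ma\bar\ma^\tp\mid\mX_t]\|\lesssim\Lambda$ for all $t\in[4]$, and $\|\E[\ma\ma^\tp\mid\mX_5]\|\lesssim\Lambda$.
\end{lem}

In the next proposition, $\mX^t_i$, $t\in[q]$, $i\in[N]$, are independent copies of $\mX$, arranged in $q$ blocks of size $N\ge2$.

\begin{proposition}\label{prop:block}
Let $2\le q\le5$, and let $\mb$ be an $\R^p$-valued function of $q$ observations with $\|\mb\|^2\le p$. Let $\f Z$ be the average of $(\mb\mb^\tp)(\mX^1_{i_1},\ldots,\mX^q_{i_q})$ over $[N]^q$, and let $\f Z_{t,i}$ be the average over the tuples with $i_t=i$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the conditional mean of $\mb\mb^\tp$ given its $t$-th argument has norm at most $\lambda$. Then $\E\max_i\|\f Z_{t,i}\|\lesssim\lambda+p\log N/N$.
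\item If this hypothesis holds for every $t\in[q]$, then
\[
\E\|\f Z-\E\f Z\|\lesssim\sqrt{\|\E\f Z\|\delta'}+\delta',\qquad \delta':=\frac{\lambda\log N}N+\frac{p\log^2N}{N^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:swap}
Let $\xi(\mx,\mx')$ and $\f P(\mx,\mx')$ be symmetric in $(\mx,\mx')$ and take values in the real symmetric $p\times p$ matrices. Put $\sigma:=\sqrt{p/M}$. Suppose that, for some $K,\rho>0$ and at all arguments,
\[
\sigma\le K,\qquad \xi_1=0,\qquad -\f P\preceq\xi\preceq\f P,\qquad \tr\f P\le K\sigma,\qquad \|\f P_1\|_\F\le K\sigma\rho .
\]
For a deterministic real symmetric $\f T$, let $\f W=\f T+\sum_{i<l}\xi(\mX_i,\mX_l)$ and $\f W^*=\f T+\sum_e\xi(\mY_e,\mY_e')$. Then, with a constant depending only on $K$ and $\Im z>0$,
\[
\E|s_{\f W}(z)-s_{\f W^*}(z)|^2\lesssim\varepsilon^{1/2}+n^{-1/2}+p^{-1/2},\qquad \varepsilon:=\rho\sqrt{p/n}+\rho^2\sqrt p .
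\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:norm}}

\emph{Upper bound.} Split the first $6N$ observations into six blocks of size $N=\lfloor n/6\rfloor$. In \eqref{eq:classical}, restrict $i_t$ to the $t$-th block. As in \citet{H63}, the full statistic is the average of the restricted one over all permutations of the sample. By convexity it suffices to bound the error of the restricted statistic. For $D$, Lemma~\ref{lem:cond} and Proposition~\ref{prop:block}(ii) with $\mb=\ma$ give \eqref{eq:up1}.

For $R$, let $\Gamma(\bm u)$ be the $p\times N^4$ matrix with columns $N^{-2}\ma(\mX^1_{i_1},\ldots,\mX^4_{i_4};\bm u)$. Let $\bar\Gamma$ be its mean over $\bm u\sim\mX$, and put $\f E_t=N^{-1}\sum_i\Gamma(\mX_i^t)-\bar\Gamma$ for $t=5,6$. The restricted statistic is $\frac{45}2(\bar\Gamma+\f E_5)(\bar\Gamma+\f E_6)^\tp$. Proposition~\ref{prop:block}(ii) with $\mb=\bar\ma$ gives
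\[
\E\|\tfrac{45}2\bar\Gamma\bar\Gamma^\tp-\f R\|\lesssim\sqrt{\|\f R\|\delta}+\delta,\qquad\text{and hence}\qquad \E\|\bar\Gamma\|^2\lesssim\|\f R\|+\delta.
\]
Next, $\Gamma(\mX_i^5)\Gamma(\mX_i^5)^\tp$ is the matrix $\f Z_{5,i}$ for $\mb=\ma$. Condition on the first four blocks, symmetrize, and apply Lemma~\ref{lem:khin}. By Proposition~\ref{prop:block}(i) and Lemma~\ref{lem:cond},
\[
\E\|\f E_t\|^2\lesssim\frac{\log N}N\,\E\|\Gamma(\mX^5_1)\|^2\lesssim\delta .
\]
The Cauchy--Schwarz inequality now bounds the three terms containing $\f E_5$ or $\f E_6$, and \eqref{eq:up1} follows.

For $\tau^*$, use \eqref{eq:classical}. The norms of $\f R^D$ and $\f R^R$ are at most $\frac52\|\f R^{\tau^*}\|$, and the bound \eqref{eq:up1} increases with $\|\f R\|$. Finally, with $u=r\log^2n/n^2$ we have $\delta\le\|\f R\|(\sqrt u+u)$, which gives \eqref{eq:up2}.

\medskip\noindent\emph{Lower bound.} By \eqref{eq:classical}, $\hR$ and $\f R$ have nuclear norm at most $45p/2$. Therefore
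\begin{equation}\label{eq:interp}
\sum_{j,k}\var\widehat R_{jk}=\E\|\hR-\f R\|_\F^2\le45p\,\E\|\hR-\f R\| .
\end{equation}
By Lemma~\ref{lem:hoeff}, $M\var\widehat R_{jk}$ is at least the second moment of $[\binom m2h_2(\cdot\,;C_{jk})]^\circ$. Let $B_{jk}\to0$ along any sequence of copulas. By Lemma~\ref{lem:copula}, $C_{jk}\Rightarrow\Pi$, and this kernel converges uniformly to $w$. Off ties, $w$ is the continuous function $\kappa g(x,x')g(y,y')$; see the proof of Proposition~\ref{prop:classical}. The second moment thus tends to $\kappa^2$. Hence there is an absolute $b_0\in(0,1)$ such that $\var\widehat R_{jk}\ge\kappa^2/(2M)$ whenever $B_{jk}\le b_0$.

By Proposition~\ref{prop:classical}, $\sum_{j,k}B_{jk}\le3p\|\f R\|=3p^2/r$. If $r\ge6/b_0$, at least $p^2/2$ pairs satisfy $B_{jk}\le b_0$. Then \eqref{eq:interp} gives $\E\|\hR-\f R\|\gtrsim p/n^2$, which is \eqref{eq:low}.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

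Put $\lambda=\frac14(K/p)^{1/4}$, $\eta=\min\{1,(\lambda\sqrt n)^{-1}\}$ and $p_1=\lfloor p/2\rfloor$. For $v\in\{0,1\}^{p_1}$, let $\lambda_j=\lambda(1+\eta v_j)$ if $j\le p_1$, and $\lambda_j=\lambda$ otherwise. Define $P_v$ as follows. Draw a uniform sign $\zeta$. Given $\zeta$, draw the components independently, the $j$-th with density $1+\zeta\lambda_j(2x-1)$ on $[0,1]$.

The margins are uniform, and $\Delta_{jk}(u,u')=\lambda_j\lambda_k\,u(1-u)u'(1-u')$ for $j\ne k$. Since $\int_0^1u^2(1-u)^2du=1/30$ and $\int_0^1u^2(1-u)^2(2u-1)du=0$,
\[
\int\Delta_{jk}^2\,dC_{jk}=\int\Delta_{jk}^2\,d\Pi=\frac{\lambda_j^2\lambda_k^2}{900}.
\]
The population values of $D$ and $R$ are $30$ and $90$ times these integrals. So $R_{jk}=\kappa\lambda_j^2\lambda_k^2/10$ for all three coefficients. In particular $\|\f R\|\le1+K/160\le K$, and $P_v\in\mathcal P_K$.

Let $d(v,v')$ be the Hamming distance. The block of $\f R(v)-\f R(v')$ with rows $j\le p_1$ and columns $k>p_1$ has rank one. Its norm gives
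\[
\|\f R(v)-\f R(v')\|\ge\frac\kappa{10}\lambda^4(2\eta+\eta^2)\sqrt{d(v,v')(p-p_1)}\ge\frac\kappa5\lambda^4\eta\,d(v,v').
\]
Given an estimator $\widetilde{\f R}$, let $\hat v$ minimize $\|\widetilde{\f R}-\f R(\hat v)\|$. Then $\|\widetilde{\f R}-\f R(v)\|\ge\kappa\lambda^4\eta\,d(\hat v,v)/10$.

Suppose $d(v,v')=1$. Revealing $\zeta$ can only increase the Kullback--Leibler divergence, and all conditional densities are at least $1/2$. Bounding by the $\chi^2$ divergence gives $\mathrm{KL}(P_v^{\otimes n},P_{v'}^{\otimes n})\le\frac23n\lambda^2\eta^2\le\frac23$. Assouad's lemma \citep[Theorem 2.12]{Tsy} and Pinsker's inequality yield
\[
\max_v\E_vd(\hat v,v)\ge\frac{p_1}2\big(1-3^{-1/2}\big).
\]
The maximal risk is therefore at least a constant times $p\lambda^4\eta\asymp K\eta$, as claimed. The last assertion follows from \eqref{eq:up2}, whose bound on the absolute error increases with $\|\f R\|$.\qed

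\subsection{Proof of Theorem \ref{thm:pairs}}

\emph{Step 1: truncation.} Fix $L\ge1$. Let $w^L$ be the part of the expansion in Proposition~\ref{prop:cons}(ii) with all indices at most $L$, and define $\f w^L$ from $w^L$ as $\f w$ was defined from $w$. The function $w^L$ has the same symmetries as $w$, and $\epsilon_L:=\int(w-w^L)^2d\Pi^{\otimes2}\to0$ as $L\to\infty$. Put
\[
\xi:=(Mp)^{-1/2}(\f w^L)^\circ,\qquad d_{jk}:=\|\Delta_{jk}\|_\infty^2+\int(w-w^L)^2\,dC_{jk}^{\otimes2}.
\]
The function $w$ is bounded, and it is a polynomial on each of the four regions determined by the signs of $x-x'$ and $y-y'$. It is thus continuous $\Pi^{\otimes2}$-almost everywhere. By Lemma~\ref{lem:copula}(ii) and weak convergence, $d_{jk}\to\epsilon_L$ as $B_{jk}\to0$. The $d_{jk}$ are bounded for fixed $L$, and $\beta\to0$. Hence $\ave_{j\ne k}d_{jk}\to\epsilon_L$.

Apply Lemma~\ref{lem:hoeff} to $\widehat R_{jk}$ for $j\ne k$. The first-order term has variance $O(R_{jk}/n)$ by Proposition~\ref{prop:cons}(i). The terms of order at least three have variance $O(n^{-3})$. By Lemma~\ref{lem:copula}(i), $\binom m2h_2(\cdot\,;C_{jk})$ differs from $w$ by $O(\|\Delta_{jk}\|_\infty)$. Since $\alpha/M=(Mp)^{-1/2}$,
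\begin{equation}\label{eq:red1}
\frac1p\E\Big\|\alpha(\hR-\f R)-\sum_{i<l}\xi(\mX_i,\mX_l)\Big\|_\F^2\lesssim n\beta+\frac1n+\ave_{j\ne k}d_{jk}+\frac{C_L}p .
\end{equation}
The last term accounts for the diagonal, and the implicit constant does not depend on $L$.

The polynomial $h_1(\cdot\,;\Pi)$ vanishes identically, by Proposition~\ref{prop:cons}(i). Lemma~\ref{lem:copula}(i) then shows that the $(j,k)$ entry of $\f w_1$ is $O(\|\Delta_{jk}\|_\infty)$. The same holds for $\f w-\f w_0-\f w^\circ$. By independence of the pairs,
\begin{equation}\label{eq:red2}
\frac1p\E\Big\|\alpha(\f R_n^*-\f R)-\sum_e\xi(\mY_e,\mY'_e)\Big\|_\F^2\lesssim\ave_{j\ne k}d_{jk}+\frac{C_L}p .
\end{equation}

\medskip\noindent\emph{Step 2: replacement.} In this step constants may depend on $L$. Let $\mb_{aa'}=(\psi_a(x_j)\psi_{a'}(x'_j))_{j\in[p]}$. The matrix $\f w^L$ is symmetric and is a fixed linear combination of the matrices $\mb_{aa'}\mb_{bb'}^\tp$. For any vectors, $\pm(\bm u\bm v^\tp+\bm v\bm u^\tp)\preceq\bm u\bm u^\tp+\bm v\bm v^\tp$. Hence, for a suitable $C_L$,
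\[
\pm\f w^L\preceq\f K:=C_L\sum_{a,a'\le L}\mb_{aa'}\mb_{aa'}^\tp .
\]
It follows that $\pm\xi\preceq\f P$, where
\[
\f P(\mx,\mx'):=(Mp)^{-1/2}\{\f K(\mx,\mx')+\f K_1(\mx)+\f K_1(\mx')+\f K_0\}.
\]
We have $\tr\f K\lesssim p$. Each $\psi_a$ has mean zero, so Lemma~\ref{lem:copula}(iii) gives
\[
\|\f K_1(\mx)\|_\F^2\lesssim\sum_{j,k}B_{jk}\le p+p^2\beta .
\]
Proposition~\ref{prop:swap} therefore applies with $\rho^2=p^{-1}+\beta$. Because $p=O(n^2)$,
\[
\varepsilon\lesssim n^{-1/2}+p^{-1/2}+\sqrt{n\beta}+n\beta\to0 .
\]
Combine this with \eqref{eq:red1}, \eqref{eq:red2} and the inequality $|s_{\f W}(z)-s_{\f W'}(z)|\le\|\f W-\f W'\|_\F/\{\sqrt p\,(\Im z)^2\}$, which follows from the resolvent identity. The upper limit of the expectation in the theorem is $O(\epsilon_L)$. Let $L\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:mp}}

By Proposition~\ref{prop:classical}, $\|\f B\|=O(1)$ and $n\beta=O(n/p)\to0$. Apply Theorem~\ref{thm:pairs} with $\f T=\alpha\f R$, noting that $\alpha\to y^{-1/2}$. It then suffices to find the limit of $F^{\f R^*_n}$.

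We first verify \eqref{eq:Q} for a Gaussian copula with correlation matrix $\Sigma$. There $\operatorname{Cov}(X_{1,j},X_{1,k})=\arcsin(\Sigma_{jk}/2)/(2\pi)$. By Lemma~\ref{lem:copula}(iii), $\Sigma_{jk}^2\lesssim B_{jk}$, so $\|\Sigma\|\le\|\Sigma\|_\F=O(\sqrt p)$. The $j$-th coordinate of $\mA_1$ is a bounded Lipschitz function of the $j$-th coordinates of two independent $N(0,\Sigma)$ vectors. As a function of these vectors, $\mA_1^\tp\f Q\mA_1$ has squared gradient $O(p)$. The Gaussian Poincar\'e inequality bounds its variance by $O(p\|\Sigma\|)=O(p^{3/2})$.

For the coefficient $R$ we have $\f R_n^*=\f S$, and the last assertion is Theorem 1.1 of \citet{BZ}. That theorem gives the limit $\mathrm{MP}(y,\nu)$ for sample covariance matrices of independent vectors satisfying \eqref{eq:Q}, when the population matrices have bounded norm and limiting ESD $\nu$.

The general case follows from the standard leave-one-out argument. Put $\f R_0=\f R-\kappa\f B\succeq0$ and
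\[
\phi(x):=\frac1{1+x}+\frac\kappa M\tr\f B\big\{(1+x)(\f R_0+t\f I)+\kappa\f B\big\}^{-1}.
\]
Then $(1+x)\{1-\phi(x)\}=x-\kappa M^{-1}\tr\f B\mathcal G_t(x)$. The second term of $\phi$ is nonincreasing, $\phi(0)\ge1$, and $\phi(\infty)=0$. So $x_n=x_n(t)$ exists and is unique, and
\begin{equation}\label{eq:stab}
\big|(1+x)^{-1}-(1+x_n)^{-1}\big|\le|\phi(x)-1|,\qquad x\ge0 .
\end{equation}

Let $\f G=(\f R_n^*+t\f I)^{-1}$, and let $\f G'$ be the same resolvent with the summand $e=1$ removed from $\f S$. Put $\bar x=\kappa M^{-1}\E\tr\f B\f G$ and $q=\kappa M^{-1}\mA_1^\tp\f G'\mA_1\ge0$. We have $|\tr\f Q(\f G-\f G')|\le\|\f Q\|/t$, so $\var(\tr\f B\f G)=O(M)$ by the Efron--Stein inequality. With \eqref{eq:Q}, this gives $\E|q-\bar x|^2\to0$. For deterministic $\f Q$ of bounded norm, the resolvent identity and the Sherman--Morrison formula give
\[
\E\tr\f Q\{\f G-\mathcal G_t(\bar x)\}=\kappa\,\E\Big[\frac{\tr\mathcal G_t(\bar x)\f Q\f G\f B}{1+\bar x}-\frac{\mA_1^\tp\mathcal G_t(\bar x)\f Q\f G'\mA_1}{1+q}\Big]=o(p).
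\]
Indeed, the second numerator is $O(p)$, so $q$ may be replaced by $\bar x$, and $\mA_1$ is independent of $\f G'$.

The choice $\f Q=\f B$ gives $\phi(\bar x)\to1$. The choice $\f Q=\f I$, together with \eqref{eq:stab} and the Efron--Stein inequality, then gives $p^{-1}\tr\{\f G-\mathcal G_t(x_n)\}\to0$ in probability. The ESDs of $\f R_n^*$ are supported on $[0,\infty)$ and have bounded means. They are therefore tight, and their limit is identified by these transforms.\qed

\section{Proof of auxiliary results}

\subsection{Proof of Propositions}

\subsubsection{Proof of Proposition \ref{prop:cons}}

The absolutely continuous copulas form a convex set of dimension greater than one. Any two of them other than $\Pi$ can thus be joined, within the set, by a polygonal path that avoids $\Pi$. Along the path $\theta$ is continuous and never zero. So $\theta$ has a constant sign, which we take to be positive. Absolutely continuous copulas are uniformly dense among all copulas. By Lemma~\ref{lem:copula}(i) and rank invariance, $\theta(P)\ge0$ for every $P$ with continuous margins.

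Let $f=h_1(\cdot\,;P)-\theta(P)$ and $t=(2^{m+1}\|h\|_\infty)^{-1}$. Then $(1-tf)P$ is a probability measure with continuous margins. Expand its $m$-fold product. Each term with at least two factors $f$ is bounded by $\|h\|_\infty t^2\int f^2dP$. Hence
\[
0\le\theta((1-tf)P)\le\theta(P)-\big(mt-2^m\|h\|_\infty t^2\big)\int f^2dP=\theta(P)-\Big(m-\frac12\Big)t\int f^2dP .
\]
This proves (i).

In particular $h_1(\cdot\,;\Pi)=0$. So the integral operator on $L^2(\Pi)$ with kernel $w$ annihilates constants. For bounded $f$ of mean zero,
\[
0\le\theta((1+tf)\Pi)=t^2\langle f,wf\rangle+O(t^3)\qquad(t\to0),
\]
so the operator is positive semidefinite. If $f$ depends on one coordinate only, then $(1+tf)\Pi$ is a product measure. In that case $\langle f,wf\rangle=0$, and therefore $wf=0$. Thus every cosine coefficient of $w$ with a zero index vanishes, which is (ii).\qed

\subsubsection{Proof of Proposition \ref{prop:classical}}

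By \citet[Examples 2.1--2.3]{DHS} and \citet[Proposition 2.1]{DHY26}, the function $h_2(\cdot\,;\Pi)$ equals $g(x,x')g(y,y')$ times $1/30$, $2/30$ and $3/30$ for $D$, $R$ and $\tau^*$. Both sides are piecewise polynomials, so this holds whenever $x\ne x'$ and $y\ne y'$. The orders are $m=5,6,4$. Hence $w=\kappa g(x,x')g(y,y')$ off ties, and $\f w(\mY_e,\mY_e')=\kappa\mA_e\mA_e^\tp$ almost surely. The identity
\begin{equation}\label{eq:g}
g(x,x')=\sqrt{90}\int_0^1\{\ind(x\le u)-u\}\{\ind(x'\le u)-u\}\,du
\end{equation}
and Fubini's theorem give $\E\f S=\f B$. Finally, by \eqref{eq:classical} and Jensen's inequality,
\[
\f R^D=\tfrac{15}2\E\ma\ma^\tp\succeq\tfrac{15}2\E\bar\ma\bar\ma^\tp=\f B/3 .
\]
The inequality for $\tau^*$ follows by linearity.\qed

\subsubsection{Proof of Proposition \ref{prop:example}}

Let $p=2^d$ with $d\to\infty$, and choose $n$ so that $p/M\to y$. Index the components by $k\in\mathbb F_2^d$. Take $(U_0,U)$ uniform on $\mathbb F_2\times\mathbb F_2^d$, and independent uniform variables $V_k$ on $[0,1]$. Let the $k$-th component be $(b_k+V_k)/2$, where $b_k=U_0+\langle k,U\rangle\bmod2$. These components are uniform and pairwise independent.

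Condition on the variables $(U_0,U)$ behind all the $\mY_e$ and $\mY'_e$. The coordinates of $\mA_e$ are then independent, and by \eqref{eq:g} their means form the vector $\pm c_0\big((-1)^{\langle k,U_e+U'_e\rangle}\big)_k$, with an absolute constant $c_0>0$. Characters are orthogonal. So the conditional mean of $\f S$ dominates a matrix with eigenvalues $c_0^2pN_u/M$, $u\in\mathbb F_2^d$, where $N_u=\#\{e:U_e+U'_e=u\}$. Each $N_u$ is asymptotically Poisson with mean $1/y$.

The map $\f S\mapsto\tr(\f S-t\f I)_+$ is convex and increasing. Hence $\liminf\E\int(\lambda-t)_+dF^{\f S}(\lambda)>0$ for every $t$. Also $p^{-1}\E\|\f S\|_\F^2=1+O(p/M)$. The Cauchy--Schwarz inequality gives $\liminf\E F^{\f S}((t,\infty))>0$ for every $t$.

By tightness and the Efron--Stein inequality, every subsequence has a further subsequence along which $F^{\f S}$ converges in probability to a deterministic law, and that law has unbounded support. Theorem~\ref{thm:pairs} transfers this to $F^{\hR}$. Thus $\|\hR\|\to\infty$ in probability for each fixed $y$. A diagonal argument with $y\downarrow0$ gives the last claim.\qed

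\subsubsection{Proof of Proposition \ref{prop:block}}

Let $\f V_1,\ldots,\f V_N$ be independent positive semidefinite matrices of rank at most $N^4$, with average $\bar{\f V}$. We have $\sum_i\f V_i^2\preceq\max_i\|\f V_i\|\sum_i\f V_i$. Symmetrization, Lemma~\ref{lem:khin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rud}
\E\|\bar{\f V}-\E\bar{\f V}\|\lesssim\sqrt{\gamma\,\E\|\bar{\f V}\|},\qquad \gamma:=\frac{\log N}N\,\E\max_i\|\f V_i\| .
\end{equation}
In particular, $\E\|\bar{\f V}\|\lesssim\|\E\bar{\f V}\|+\gamma$.

For (i), take $t=1$ without loss of generality. Partition $[N]^{q-1}$ into the $N^{q-2}$ cyclic diagonals $\{(l,l+s_3,\ldots,l+s_q):l\in[N]\}$, with addition modulo $N$. The family of averages over one diagonal, indexed by $i$, has the same law for every diagonal. By convexity,
\[
\E\max_i\|\f Z_{1,i}\|\le\E\Big\|\frac1N\sum_{l=1}^N\f V_l\Big\|,\qquad \f V_l:=\bigoplus_{i=1}^N(\mb\mb^\tp)(\mX^1_i,\mX^2_l,\ldots,\mX^q_l).
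\]
Given the first block, the block-diagonal matrices $\f V_l$ are independent. They have rank at most $N$ and norm at most $p$, and their conditional means have norm at most $\lambda$. Thus (i) follows from \eqref{eq:rud}.

For (ii), let $\E_t$ denote integration over block $t$. Then $\f Z-\E\f Z=\sum_t\E_1\cdots\E_{t-1}(\f Z-\E_t\f Z)$. Given the other blocks, $\f Z$ is the average of the independent matrices $\f Z_{t,i}$, each of rank at most $N^{q-1}$. Apply \eqref{eq:rud} conditionally, then the Cauchy--Schwarz inequality and (i). This gives
\[
x:=\E\|\f Z-\E\f Z\|\le\sum_t\E\|\f Z-\E_t\f Z\|\lesssim\sqrt{\delta'(\|\E\f Z\|+x)}.
\]
Solving for $x$ proves (ii).\qed

\subsubsection{Proof of Proposition \ref{prop:swap}}

We may assume $\varepsilon\le1$. Since $-\f P\preceq\xi\preceq\f P$, we can write
\[
\xi=\f V\f J\f V,\qquad \f V=\f P^{1/2},\qquad \|\f J\|\le1,\qquad \|\f V\|_\F^2\lesssim\sigma\lesssim1,
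\]
with $\f J$ symmetric. In particular $\|\xi\|_{S_1}\lesssim\sigma$ and $\xi^2\preceq K\sigma\f P$.

Put $\Psi(\cdot):=s_{(\cdot)}(z)-\E s_{\f W^*}(z)$, which is bounded. Adding one summand $\xi$ changes $\Psi$ by $O(\sigma/p)$. The Efron--Stein inequality gives $\E|\Psi(\f W^*)|^2\lesssim M\sigma^2/p^2=1/p$. It remains to compare $\E|\Psi(\f W)|^2$ with $\E|\Psi(\f W^*)|^2$.

\medskip\noindent\emph{Step 1: one replacement.} Replace the $M$ summands of $\f W$ by those of $\f W^*$, one at a time. Consider the step for the pair $\{i,l\}$. The matrices before and after the step have the form $\f W_0+\f H+\xi$, with $\xi=\xi(\mX_i,\mX_l)$ before and $\xi=\xi(\mY_e,\mY_e')$ after. Here $\f H=\f H_i+\f H_l$, where $\f H_i$ is the sum of the terms $\xi(\mX_i,\mX_k)$, $k\ne i,l$, not yet replaced, and $\f H_l$ is defined likewise.

Let $\mathcal F$ be generated by all variables except $\mX_i,\mX_l,\mY_e,\mY_e'$. Then $\f W_0$ is $\mathcal F$-measurable, and we have two facts.
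\begin{enumerate}[label=(\alph*)]
\item The conditional law of $\xi$ given $\mathcal F$ is the same before and after the step.
\item In both cases, a bilinear expression in $(\f H,\xi)$ with bounded $\mathcal F$-measurable coefficients has mean zero. Indeed, $\f H_i$ does not involve $\mX_l$ or $\mY_e$, and $\xi$ integrates to zero in these variables. The same argument applies to $\f H_l$.
\end{enumerate}
All the estimates below hold in both cases.

\medskip\noindent\emph{Step 2: moments.} Given $\mX_i$, the matrix $\f H_i$ is a sum of at most $n$ independent centered symmetric matrices. Hence $\E\|\f H\|_\F^2\lesssim n\sigma^2\lesssim p/n$. Expand the fourth power, and use $\tr(\f U\f U'\f U\f U')\le\tr(\f U^2\f U'^2)$ for the crossing pairing. This gives
\[
\E\tr\f H_i^4\lesssim n\sigma^4+n^2\sup_{\mx}\|\E\xi(\mx,\mX)^2\|_\F^2\lesssim n\sigma^4+n^2\sigma^4\rho^2 .
\]
Let $\f G_0=(\f W_0-z\f I)^{-1}$ and
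\[
\Theta:=\|\f H\f G_0\f V\|_\F+\|\f H\f G_0^2\f V\|_\F .
\]
For $k=1,2$, we have $\|\f H_i\f G_0^k\f V\|_\F^2=\tr(\f H_i^2\f G_0^k\f P\bar{\f G}_0^k)$. Only $\f P$ depends on $\mX_l$ or $\mY_e$ in this expression. Integrating these variables first leaves a quantity that is $O(\sigma\rho\|\f H_i^2\|_\F)$. The same holds for $\f H_l$. Since $\sigma\asymp\sqrt p/n$,
\begin{equation}\label{eq:Theta}
\E\Theta^2\lesssim\sigma\rho\,(\sqrt n\,\sigma^2+n\sigma^2\rho)\lesssim\sigma^2\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: expansion.} Let $\f G$, $\f G^\xi$ and $\f G_0^\xi$ be the resolvents of $\f W_0+\f H$, $\f W_0+\f H+\xi$ and $\f W_0+\xi$. All resolvents are complex symmetric and have norm at most $1/\Im z$. The increment $I:=\Psi(\f W_0+\f H+\xi)-\Psi(\f W_0+\f H)$ satisfies
\begin{equation}\label{eq:I}
pI=-\tr(\f G^2\xi)+\tr(\f V\f G^2\f V\,\f J\,\f V\f G^\xi\f V\,\f J).
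\end{equation}
Differentiating $\f G=\f G_0-\f G_0\f H\f G_0+\f G_0\f H\f G\f H\f G_0$ in $z$ gives
\[
\f G^2=\f G_0^2-(\f G_0^2\f H\f G_0+\f G_0\f H\f G_0^2)+(\f G_0^2\f H\f G\f H\f G_0+\f G_0\f H\f G^2\f H\f G_0+\f G_0\f H\f G\f H\f G_0^2).
\]
The trace of the first bracket against $\xi=\f V\f J\f V$ is bilinear in $(\f H,\xi)$ and is $O(\sigma^{1/2}\Theta)$. The trace of the second bracket against $\xi$ is $O(\Theta^2)$.

For the second term of \eqref{eq:I}, note that
\[
(\f G-\f G_0)\f V=-\f G\f H\f G_0\f V,\qquad (\f G^\xi-\f G_0^\xi)\f V=-\f G^\xi\f H\f G_0\f V(\f I-\f J\f V\f G_0^\xi\f V).
\]
So $\f V(\f G^2-\f G_0^2)\f V$ and $\f V(\f G^\xi-\f G_0^\xi)\f V$ have Frobenius norm $O(\sigma^{1/2}\Theta)$. Replacing $\f G,\f G^\xi$ by $\f G_0,\f G_0^\xi$ in that term therefore costs $O(\sigma^{3/2}\Theta)$.

We have obtained $I=I_1+I_2+I_3+I_4$. Here $I_1=-p^{-1}\tr(\f G_0^2\xi)$, the term $I_2$ depends only on $(\f W_0,\xi)$, the term $I_3$ is bilinear in $(\f H,\xi)$, and
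\[
|I_1|\lesssim\frac\sigma p,\qquad |I_2|\lesssim\frac{\sigma^2}p,\qquad |I_3|\lesssim\frac{\sigma^{1/2}\Theta}p,\qquad |I_4|\lesssim\frac{\Theta^2+\sigma^{3/2}\Theta}p .
\]
Likewise $\Psi(\f W_0+\f H)=\Psi_0+\Psi_1+\Psi_2$, where $\Psi_0=\Psi(\f W_0)$, $\Psi_1=-p^{-1}\tr(\f G_0^2\f H)$, and
\[
|\Psi_2|\lesssim\|\f H\|_\F^2/p,\qquad |\Psi_1+\Psi_2|\lesssim\|\f H\|_\F/\sqrt p .
\]

\medskip\noindent\emph{Step 4: summation.} We have
\[
|\Psi(\f W_0+\f H+\xi)|^2=|\Psi(\f W_0+\f H)|^2+2\Re\{\overline{(\Psi_0+\Psi_1+\Psi_2)}\,I\}+|I|^2 .
\]
The first term does not involve $\xi$. By (a), $\bar\Psi_0(I_1+I_2)$ has the same mean before and after the step. By (b), $\bar\Psi_0I_3$ and $\bar\Psi_1I_1$ have mean zero. Using $M=p/\sigma^2$, $n\sigma\asymp\sqrt p$ and \eqref{eq:Theta}, the remaining terms satisfy
\begin{align*}
M\,\E|\Psi_2I_1|&\lesssim(n\sigma)^{-1}\lesssim p^{-1/2},\\
M\,\E|(\Psi_1+\Psi_2)(I_2+I_3)|&\lesssim n^{-1/2}(1+\sigma^{-1/2}\varepsilon^{1/2})\lesssim n^{-1/2}+\varepsilon^{1/2},\\
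M\,\E|I_4|&\lesssim\varepsilon+\sigma^{1/2}\varepsilon^{1/2}\lesssim\varepsilon^{1/2},\\
M\,\E|I|^2&\lesssim p^{-1}.
\end{align*}
Summing over the $M$ steps completes the proof.\qed

\subsection{Proof of the auxiliary lemmas}

\subsubsection{Proof of Lemma \ref{lem:copula}}

For (i), fix $m-1$ arguments. The horizontal and vertical lines through them cut the square into at most $m^2$ open rectangles, and the kernel is constant on each. The lines are null sets for every copula. The masses that $C$ and $C'$ give to a rectangle differ by at most $4\|C-C'\|_\infty$.

For (ii), $\Delta_{jk}$ is $1$-Lipschitz in each variable and vanishes on the boundary. If $\|\Delta_{jk}\|_\infty=d$, then $|\Delta_{jk}|\ge d/2$ on a square of side $d/2$. So $B_{jk}\ge90d^4/16$.

Part (iii) follows from Hoeffding's formula, which writes the covariance as $\iint f'(u)f'(v)\Delta_{jk}(u,v)\,du\,dv$, and the Cauchy--Schwarz inequality.\qed

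\subsubsection{Proof of Lemma \ref{lem:cond}}

Fix $j,k$, and put
\[
\pi_{st}(u,v):=\{\ind(X_{s,j}\le u)-\ind(X_{t,j}\le u)\}\{\ind(X_{s,k}\le v)-\ind(X_{t,k}\le v)\}.
\]
Then $|\pi_{st}|\le1$ and $\E\pi_{st}(u,v)=2\Delta_{jk}(u,v)$. The $(j,k)$ entry of $\ma\ma^\tp$ is $\pi_{12}\pi_{34}$ evaluated at $(X_{5,j},X_{5,k})$. The $(j,k)$ entry of $\bar\ma\bar\ma^\tp$ is $\int\pi_{12}\pi_{34}\,d\Pi$. For $t\le4$, one of the two factors is independent of $\mX_t$ and of the other factor. Therefore
\begin{align*}
|\E[\ma\ma^\tp\mid\mX_t]_{jk}|&\le2\int|\Delta_{jk}|\,dC_{jk}\lesssim(R^D_{jk})^{1/2},\\
|\E[\bar\ma\bar\ma^\tp\mid\mX_t]_{jk}|&\le2\int|\Delta_{jk}|\,d\Pi\lesssim B_{jk}^{1/2}.
\end{align*}
By Lemma~\ref{lem:copula}(ii), we also have
\[
0\le\E[\ma\ma^\tp\mid\mX_5]_{jk}=4\Delta_{jk}(X_{5,j},X_{5,k})^2\le4B_{jk}^{1/2}.
\]
Proposition~\ref{prop:classical} gives $\kappa\sum_{j,k}B_{jk}\le\sum_{j,k}R_{jk}\le p\|\f R\|$. Thus every matrix in the lemma has Frobenius norm $O(\sqrt{p\|\f R\|})$.

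For the bound by $\omega$, let $\bm v$ be a unit vector. Given $\mX_1,\mX_2,\mX_5$, we have $\bm v^\tp\ma=\sum_j\{f_j(X_{3,j})-f_j(X_{4,j})\}$ for functions with $\sum_j\var f_j\le1/4$. The conditional second moment is thus at most $\omega/2$. The same holds given $\mX_3,\mX_4,\mX_5$. This covers $\ma$ for every $t$, and Jensen's inequality covers $\bar\ma$.\qed

\section{Appendix}

\begin{lem}[{\citealp[Theorem 4.1.1]{Tro}}]\label{lem:khin}
Let $\f V_1,\ldots,\f V_N$ be real $d_1\times d_2$ matrices, and let $\epsilon_i$ be independent uniform signs. With an absolute constant $C$,
\[
\E\Big\|\sum_i\epsilon_i\f V_i\Big\|^2\le C\log(d_1+d_2)\max\Big\{\Big\|\sum_i\f V_i\f V_i^\tp\Big\|,\Big\|\sum_i\f V_i^\tp\f V_i\Big\|\Big\}.
\]
\end{lem}

This is the integrated form of the cited tail bound. If each $\f V_i$ has rank at most $N^4$, we may restrict to the joint row and column spaces and replace $d_1+d_2$ by $2N^5$. This is the form used above.

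\begin{lem}[{Hoeffding's decomposition; \citealp[Chapter 5]{Ser}}]\label{lem:hoeff}
Let $U$ be a U-statistic with a bounded symmetric kernel $h$ of order $m$, based on $n$ independent observations $Z_i\sim P$. Then $U-\E U=\sum_{k=1}^mU_k$ with uncorrelated centered terms, where
\[
\var U_1=\frac{m^2}n\var h_1(Z_1;P),\qquad U_2=\frac1M\sum_{i<l}\binom m2h_2(\cdot\,;P)^\circ(Z_i,Z_l),
\]
and $\var U_k\le C_m\|h\|_\infty^2n^{-k}$ for every $k$.
\end{lem}

\end{document}
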